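\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\de{{\rm d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\I{\mathcal{I}}
\def\eps{\varepsilon}
\def\ord{\operatorname{ord}}
\def\Id{{\rm Id}}
\def\sgn{\operatorname{sgn}}

\title{Adaptive LASSO-type estimation for diffusion processes with unknown degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the noise intensities of a stochastic differential equation should reveal which equations are free of noise, but the usual ellipticity assumption excludes this outcome. We study smooth, identifiable, ergodic diffusion models whose generator is affine in a finite-dimensional parameter. At the true parameter we assume an equiregular H\"ormander condition of arbitrary depth, with polynomial growth and moment bounds. The sampling step is any sequence with $n^{-1+\kappa}\le\Delta_n\le n^{-\kappa}$ for some $\kappa>0$. We prove local asymptotic normality, including in the directions that switch on an absent noise: a perturbation of the generator of order $w$ in the bracket filtration is resolved at rate $\sqrt n\,\Delta_n^{1-w/2}$. We construct a likelihood-free estimator that attains all these rates given only $\kappa$ and an upper bound on the depth. It is efficient when the tangent diffusion is Gaussian. The associated adaptive LASSO has the oracle property. In a hypoelliptic chain of any length with coordinatewise noises, it detects a noise variance of order $\Delta_n^{2j-2}/\sqrt n$ in the $j$-th block, and no procedure can detect a smaller order.
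\end{abstract}

\section{Introduction}

The LASSO (Tibshirani, 1996) estimates a model and removes its superfluous terms in a single optimization. With data-driven weights it behaves asymptotically like an oracle who knows the correct terms (Zou, 2006), and this remains true when the loss is replaced by a quadratic form around an initial estimator (Wang and Leng, 2007). De Gregorio and Iacus (2010) brought this method to discretely observed ergodic diffusions. They used two penalties, matched to the rate $\sqrt{n\Delta_n}$ of the drift parameters and the rate $\sqrt n$ of the diffusion parameters. Later developments include Suzuki and Yoshida (2018), De Gregorio {\it et al.} (2024), the high-dimensional drift selection of Marushkevych {\it et al.} (2025), and the treatment of boundary and non-identifiable parameters by Yoshida and Yoshida (2023).

De Gregorio and Iacus penalize the diffusion coefficient, but they also assume that the determinant of the diffusion matrix is bounded away from zero. The most basic question about the noise is therefore outside their theory: which equations contain any? The obstacle is not a technical one. When a source of noise is removed the process typically becomes hypoelliptic, and the rates of convergence of the other parameters change. The correct amount of shrinkage then depends on the very structure that we are trying to select.

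Inference for hypoelliptic diffusions has been developed for a known structure. Ditlevsen and Samson (2019) and Gloter and Yoshida (2020) treat a noisy block that drives a smooth one. Iguchi {\it et al.} (2024) add a third block, and Iguchi and Beskos (2025) weaken the sampling condition. In these models the rescaled increments are asymptotically Gaussian. On the side of lower bounds, Gobet (2002) proved local asymptotic normality (LAN) in the elliptic case, and Fukasawa and Ogihara (2022) obtained local asymptotic mixed normality for a class of degenerate diffusions. Jacod and Podolskij (2013) test the rank of the volatility of an It\^o semimartingale without modelling the drift. To our knowledge, there is neither a LAN theorem for general bracket structures nor an estimator that adapts to an unknown one.

In this paper we give both, for equiregular H\"ormander systems of any depth whose generator is affine in the parameter.
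\begin{itemize}
\item Every direction in the parameter space has an integer order $w$, computed from Lie brackets. The experiment is LAN with rate $\sqrt n\,\Delta_n^{1-w/2}$ in that direction (Theorem \ref{th1}). The values $w=1,2$ give the two elliptic rates, and $w=3,5$ give the known rates for the drift of the smooth blocks. The theorem covers directions that add a new noise, and it allows the rescaled increments to have a non-Gaussian limit.
\item One estimator, built from iterates of the generator applied to polynomials, attains all these rates without being told the structure (Theorem \ref{th2}). It reaches the information bound when the tangent diffusion is Gaussian, which includes chains of any length.
\item A LASSO built on this estimator has the oracle property. It detects small coefficients at explicit orders, which are optimal whenever the order of the coefficient cannot be lowered by combining it with other terms (Theorem \ref{th3}).
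\end{itemize}
The condition $n\Delta_n^2\to0$ is replaced by $n^{-1+\kappa}\le\Delta_n\le n^{-\kappa}$ for an arbitrary $\kappa>0$. Unlike several of the papers above, we do not allow the generator to depend nonlinearly on the parameter. The dimension is fixed, all coordinates are observed exactly, and the results are uniform over contiguous neighbourhoods of the true parameter, not over the whole parameter space.

The proofs use the lifting idea of Rothschild and Stein (1976) and the stochastic Taylor expansion (Ben Arous, 1989). Together they represent a transition, up to a negligible error in total variation, as a small polynomial perturbation of a linear image of one fixed random vector. Our preliminary estimator is selected by pairwise tests, in the spirit of Birg\'e (2006) and Baraud {\it et al.} (2017). It is then corrected by one step of an optimally weighted martingale estimating function (Bibby and S\o rensen, 1995), with moments expanded as in Kessler (1997).

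Section \ref{sec1} describes the model and the estimators. Section \ref{sec2} states the results, and Section \ref{sec3} works out three examples. All proofs are in Section \ref{sec4}.

\section{The LASSO problem for degenerate diffusion models}\label{sec1}

Consider the Stratonovich equation in $\R^d$
\begin{equation}\label{sde}
\de X_t=V_0(\theta,X_t)\,\de t+\sum_{k=1}^q\sqrt{\beta_k}\,V_k(X_t)\circ\de W^k_t,\qquad \theta=(\alpha,\beta)\in\Theta\subset\R^p\times[0,\infty)^q,
\end{equation}
where $V_0(\theta,\cdot)$ is affine in $\theta$. Since $V_0$ may depend on $\beta$, It\^o equations with a drift affine in $\alpha$ are included. We identify vector fields with first-order operators. The generator and its increments are
$$L_\theta=V_0(\theta)+\frac12\sum_k\beta_kV_k^2,\qquad K_h=L_{\theta+h}-L_\theta ,$$
and $K_h$ is linear in $h$ and independent of $\theta$. The set $\Theta$ is a compact box with non-empty interior. The true value $\theta_0=(\alpha_0,\beta_0)$ lies on no face of $\Theta$, except possibly on faces $\beta_k=0$. The $k$-th noise is called \emph{active} if $\beta_{0k}>0$.

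We observe $X_i:=X_{i\Delta}$ for $0\le i\le n$, where $\Delta=\Delta_n$ satisfies
\begin{equation}\label{design}
n^{-1+\kappa}\le\Delta\le n^{-\kappa}
\end{equation}
for some $\kappa>0$. We write $\eps=\sqrt\Delta$, and a prime denotes transposition.

A smooth function is \emph{tempered} if it and each of its derivatives have polynomial growth. Give weight 1 to the active fields $V_k$ and weight 2 to $V_0(\theta_0)$, and let weights add under Lie brackets. Let $\mathcal D_w$ be the set of combinations, with tempered coefficients, of the active fields and of the iterated brackets of weight at most $w$. The field $V_0(\theta_0)$ may occur inside brackets but is not itself included. We assume the following.
\begin{itemize}
\item[$\mathcal A_1.$] The fields $V_0(\theta),V_1,\dots,V_q$ are tempered.
\item[$\mathcal A_2.$] There are tempered fields $E_1,\dots,E_d$ and integers $1=w_1\le\dots\le w_d$ such that the matrix $(E_1,\dots,E_d)$ has a tempered inverse and, for every $w$, $\mathcal D_w$ is the set of tempered combinations of the $E_i$ with $w_i\le w$.
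\item[$\mathcal A_3.$] Under $\theta_0$ the process is stationary and ergodic, and its invariant law $\mu$ has moments of all orders.
\item[$\mathcal A_4.$] The tensors $V_k\otimes V_k$ are linearly independent over $\R$, and so are the fields $\partial_{\alpha_j}V_0$. Either $\mu$ has full support, or all the fields in $\mathcal A_1$ and $\mathcal A_2$ are real analytic.
\end{itemize}
Condition $\mathcal A_2$ is an equiregular form of H\"ormander's condition, and we call $w_d$ the \emph{depth}. Elliptic models have depth one. Neither $\mathcal A_2$ nor ergodicity is required at $\theta\ne\theta_0$, where the solution may even explode and is then sent to a cemetery. We write $P^n_\theta$ for the law of the sample, with $X_0\sim\mu$ for every $\theta$.

Every $K_h$ can be written uniquely as
$$K_h=\sum_{i,l}k_{il}E_iE_l+\sum_ik_iE_i,\qquad k_{il}=k_{li}.$$
The two kinds of term have weights $w_i+w_l$ and $w_i$. The \emph{order} $\ord K_h$ is the largest weight of a term whose coefficient is not identically zero. By $\mathcal A_4$, $1\le\ord K_h\le2w_d$ for $h\ne0$. Choose a basis $h^1,\dots,h^{p+q}$ of $\R^{p+q}$, with $o_j=\ord K_{h^j}$, such that for every $w$ the subspace $\{h:\ord K_h\le w\}$ is spanned by the $h^j$ with $o_j\le w$. Put
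\begin{equation}\label{rate}
B_\gamma=\big(\gamma^{o_1-2}h^1,\dots,\gamma^{o_{p+q}-2}h^{p+q}\big),\qquad\varphi_n=n^{-1/2}B_\eps .
\end{equation}
A \emph{local sequence} is a sequence $\theta_n=\theta_0+\varphi_nu_n\in\Theta$ with $u_n$ bounded. The \emph{tangent algebra} $\mathfrak n_x$ is the Lie algebra spanned by $E_1,\dots,E_d$ in which the bracket of $E_i$ and $E_l$ is the part of $[E_i,E_l](x)$ of weight exactly $w_i+w_l$.

All these objects depend on $\theta_0$, and the estimators below use none of them. Fix integers $r$ and $N$. Let $\Phi_x(z)$ be the vector of the monomials $(z-x)^b$ with $1\le|b|\le r$, and set
$$\M_\theta f=\sum_{l=0}^N\frac{\Delta^l}{l!}(L_\theta^lf)(x),\qquad m_\theta(x)=\M_\theta\Phi_x,$$
$$\Sigma_\theta(x)=\M_\theta(\Phi_x\Phi_x')-m_\theta m_\theta'+\eps^N\Id .$$
These are explicit polynomials in $\theta$. Write $\Phi_i=\Phi_{X_i}(X_{i+1})$. The symbol $\sum^*$ denotes a sum over the $i<n$ with $|X_i|\le\log n$, in which functions of $x$ are evaluated at $X_i$. For $\theta,\vartheta\in\Theta$, put $e=m_\vartheta-m_\theta$ and
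\begin{equation}\label{test}
T(\theta,\vartheta)={\sum}^*e'(\Sigma_\theta+\Sigma_\vartheta+ee')^{-1}\Big(\Phi_i-\frac{m_\theta+m_\vartheta}2\Big)=-T(\vartheta,\theta).
\end{equation}
Let $\bar\theta_n$ be a measurable minimizer of $\max_{\vartheta\in\Theta}T(\theta,\vartheta)$ over $\Theta$. With $\dot m_\theta=\partial_\theta m_\theta$, define
\begin{equation}\label{onestep}
H_n={\sum}^*\dot m_{\bar\theta_n}'\Sigma_{\bar\theta_n}^{-1}\dot m_{\bar\theta_n},\qquad
\tilde\theta_n=\bar\theta_n+H_n^{-1}{\sum}^*\dot m_{\bar\theta_n}'\Sigma_{\bar\theta_n}^{-1}(\Phi_i-m_{\bar\theta_n}).
\end{equation}
The inverses exist with probability tending to one; otherwise the estimators are defined arbitrarily. The preliminary step is a non-convex problem, and we make no claim about its computational cost.

Finally, let $s_j^2=(H_n^{-1})_{jj}$. The LASSO-type estimator $\hat\theta_n$ is the minimizer over $\R^{p+q}$ of
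\begin{equation}\label{lasso}
\mathcal F(\theta)=(\theta-\tilde\theta_n)'H_n(\theta-\tilde\theta_n)+\sum_j\sqrt{(H_n)_{jj}}\,\Big(\lambda_n-\frac{|\tilde\theta_{n,j}|}{s_j}\Big)_+|\theta_j| .
\end{equation}
The weights are a studentized form of those obtained by linearizing the minimax concave penalty (Zou and Li, 2008; Zhang, 2010). There is a single tuning constant, however many rates the model has.

\section{Oracle properties}\label{sec2}

Conditions $\mathcal A_1$--$\mathcal A_4$ and \eqref{design} are assumed throughout. We first identify the limit experiment.

\begin{theorem}[LAN]\label{th1}
There are a positive definite matrix $\I$ and random vectors $Z_n$ such that, under $P^n_{\theta_0}$, $Z_n\stackrel d\to N(0,\I)$ and
$$\log\frac{\de P^n_{\theta_n}}{\de P^n_{\theta_0}}=u_n'Z_n-\frac12u_n'\I u_n+o_p(1)$$
for every local sequence $\theta_n=\theta_0+\varphi_nu_n$.
\end{theorem}

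The density is that of the absolutely continuous part. The matrix $\I$ is given by \eqref{info}. It is the $\mu$-average of the Fisher information in one observation of a diffusion on a nilpotent group, which we call the tangent diffusion. The theorem shows that no estimator improves on the rates $\varphi_n$ along the directions allowed by $\Theta$. We call an estimator \emph{efficient} if its normalized error converges to $N(0,\I^{-1})$ along all local sequences. When $\theta_0$ is an interior point, this is the H\'ajek--Le Cam bound.

\begin{theorem}[Adaptation to the structure]\label{th2}
Let $\bar w\ge w_d$ and $r\ge4\bar w+2$. There is $N_0=N_0(r,\bar w,\kappa)$ such that the following holds for every fixed $N\ge N_0$. There is a positive definite matrix $\I_r\le\I$ such that, under $P^n_{\theta_n}$ and for every local sequence,
$$\varphi_n^{-1}(\tilde\theta_n-\theta_n)\stackrel d\to N(0,\I_r^{-1}),\qquad\varphi_n'H_n\varphi_n\stackrel p\to\I_r .$$
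If $\mathfrak n_x$ is abelian for $\mu$-almost every $x$, the tangent diffusion is Gaussian and $\I_r=\I$. If $[\mathfrak n_x,[\mathfrak n_x,\mathfrak n_x]]=0$ for $\mu$-almost every $x$, then $\I_r\to\I$ as $r\to\infty$.
\end{theorem}

For other tangent algebras we obtain the optimal rates but do not claim the optimal covariance.

To describe the selection, let $A_0=\{j:\theta_{0j}\ne0\}$. Let $\tilde\theta_n^{\,\rm or}$ be the estimator \eqref{onestep} computed in the submodel in which the coordinates outside $A_0$ are known to vanish. Theorems \ref{th1} and \ref{th2} apply to this submodel, of which $\theta_0$ is an interior point. Define
$$\nu_j=\min\{\ord K_h:h_j\ne0\},\qquad\rho_{n,j}=\frac{\Delta^{\nu_j/2-1}}{\sqrt n},$$
and let ${\bf e}_j$ be the $j$-th unit vector.

\begin{theorem}[Oracle property and detection boundary]\label{th3}
Let $r$ and $N$ be as in Theorem \ref{th2}.
\begin{itemize}
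\item[(i)] If $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt{n\Delta})$, then $P^n_{\theta_0}(\sgn\hat\theta_n=\sgn\theta_0)\to1$ and, under $P^n_{\theta_0}$,
$$(\hat\theta_n-\tilde\theta_n^{\,\rm or})'H_n(\hat\theta_n-\tilde\theta_n^{\,\rm or})\stackrel p\to0 .$$
\item[(ii)] For every $\eta>0$ there are a constant $\lambda$, depending only on $\eta$ and $p+q$, and a constant $t>0$ with the following property. If $\lambda_n=\lambda$, then
$$\liminf_nP^n_{\theta_n}(\sgn\hat\theta_n=\sgn\theta_n)\ge1-\eta$$
for every local sequence whose non-zero coordinates satisfy $|\theta_{n,j}|\ge t\rho_{n,j}$.
\item[(iii)] Suppose that $j\notin A_0$ and $\ord K_{{\bf e}_j}=\nu_j$. Let $\theta_n=\theta_0+t_n\rho_{n,j}{\bf e}_j$ with $t_n>0$ bounded. Then $P^n_{\theta_n}$ and $P^n_{\theta_0}$ are mutually contiguous, so no procedure selects consistently under both. If $t_n\to0$, their total variation distance tends to zero.
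\end{itemize}
\end{theorem}

Part (i) says that the LASSO finds the active noises and the drift terms, and then estimates them as if they had been given. In particular it is efficient for the true submodel when the tangent algebras are abelian. Parts (ii) and (iii) say that, under the condition in (iii), $\rho_{n,j}$ is the exact order of the smallest detectable coefficient.

\section{Three examples}\label{sec3}

\subsection{Chains of arbitrary length}

Split $x$ into blocks $x^1,\dots,x^J$. Suppose that at $\theta_0$ the active noises act only on $x^1$, through a matrix with a tempered right inverse. Suppose also that, for $j\ge2$, the drift of $x^j$ depends only on $x^{j-1},\dots,x^J$, and that its Jacobian with respect to $x^{j-1}$ has a tempered right inverse. By induction on $j$, $\mathcal A_2$ holds with the coordinate fields, those of block $j$ having weight $2j-1$. These fields commute, so under the remaining assumptions $\tilde\theta_n$ is efficient.

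Let each candidate drift term and each candidate noise act on a single coordinate. Then $\ord K_{{\bf e}_j}=\nu_j$ for all parameters, and the detection boundaries in block $j$ are
$$\frac{\Delta^{j-3/2}}{\sqrt n}\ \text{ for a drift coefficient},\qquad\frac{\Delta^{2j-2}}{\sqrt n}\ \text{ for a noise variance}.$$
The procedure does not need to know the blocks or the order in which they drive each other.

\subsection{Is the position of an oscillator noisy?}

Take
$$\de X^1_t=(\alpha_1X^1_t+\alpha_2X^2_t)\de t+\sqrt{\beta_1}\,\de W^1_t,\qquad\de X^2_t=X^1_t\de t+\sqrt{\beta_2}\,\de W^2_t,$$
with true values $\alpha_1,\alpha_2<0$, $\beta_1>0$ and $\beta_2=0$. To leading order, the increment of $X^1$ has conditional variance $\beta_1\Delta$. Given that increment, the increment of $X^2$ has variance $\beta_1\Delta^3/12+\beta_2\Delta$. The information for $(\beta_1,\beta_2/\Delta^2)$ is therefore
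$$\frac1{2\beta_1^2}\begin{pmatrix}2&12\\12&144\end{pmatrix},$$
and these parameters are orthogonal to $\alpha$. Hence $\beta_2$ is estimated with standard error $\beta_1\Delta^2/(6\sqrt n)$. The normalized asymptotic variance for $\beta_1$ is $2\beta_1^2$ in the full model and $\beta_1^2$ in the true submodel. By discarding $\beta_2$, the LASSO halves it.

\subsection{A non-Gaussian tangent diffusion}

Let the true equation be
$$\de X^1_t=-X^1_t\de t+\de W^1_t,\quad\de X^2_t=(X^1_t-X^2_t)\de t,\quad\de X^3_t=\big((X^1_t)^2-X^3_t\big)\de t .$$
Here $E_1=\partial_1$, $E_2=\partial_2+2x_1\partial_3$ and $E_3=\partial_3$, with weights $1,3,4$. The tangent diffusion at time one is a polynomial transform of $(W_1,\int_0^1W_t\,\de t,\int_0^1W_t^2\,\de t)$. It is not Gaussian and does not have full support. Additive noises on $X^2$ and $X^3$ both have order 8, so their variances are detected at order $\Delta^3/\sqrt n$. A single drift term in either equation has order 4, whereas the combination $\partial_2+2x_1\partial_3$ has order 3. This is why the matrix \eqref{rate} cannot in general be diagonal. The tangent algebra is the Heisenberg algebra, so $\I_r\to\I$.

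\section{Proofs}\label{sec4}

\subsection{Conventions and the tangent diffusion}

We write $V_0=V_0(\theta_0)$, and the subscript $0$ on $L$, $m$, $\Sigma$, $\M$, $P$, $\E$ refers to $\theta_0$. For a transition starting at $x$, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $C(1+|x|)^C$, where $C$ does not depend on $n,x,\theta$. We always take $|x|\le n^a$, where $a>0$ is chosen last and as small as needed. By $\mathcal A_3$, $\max_i|X_i|\le n^a$ with probability tending to one.

If $f_n\to f$ pointwise and $|f_n|\lesssim1$, then under $\theta_0$
\begin{equation}\label{lln}
\frac1n\sum_{i<n}f_n(X_i)\stackrel p\to\int f\,\de\mu .
\end{equation}
For a fixed bounded Lipschitz function this follows from the ergodic theorem and path continuity. The general case follows by approximation in $L^1(\mu)$ and stationarity.

Let $\E_\theta$ refer to the solution started at $x$ when all the fields are multiplied by a smooth cutoff. The cutoff equals one on the unit ball around $x$ and vanishes outside the ball of radius two. If $\rho\le1$ and $1/\rho\lesssim1$, the exponential martingale inequality shows that the probability of moving a distance $\rho$ before time $\Delta$ is smaller than every power of $1/n$. Up to such errors, the localized and the original transitions agree.

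\medskip\noindent{\it Coordinates.} On $\R\times\R^d$ put $E_0=\partial_t+V_0$ and $w_0=2$. By $\mathcal A_2$, for $0\le i,l\le d$ the bracket $[E_i,E_l]$ is a tempered combination of the $E_k$ with $k\ge1$ and $w_k\le w_i+w_l$. Let
$$\psi_x(t,y)=\exp\Big(tV_0+\sum_{i=1}^dy_iE_i\Big)(x),$$
and let $\chi_x(t,\cdot)$ be the inverse of $\psi_x(t,\cdot)$. By the inverse function theorem it is defined on a neighbourhood of $(0,x)$ of radius $\rho$ with $1/\rho\lesssim1$, and all its derivatives are $\lesssim1$. We extend it smoothly by a cutoff. The \emph{rescaled increment} $Y$ has coordinates
$$Y_i=\eps^{-w_i}\chi_{x,i}(\Delta,X_\Delta).$$
Outside an event of negligible probability, $Y$ determines $X_\Delta$.

We use the nilpotent approximation theorem for filtered manifolds (M\'etivier, 1976; Goodman, 1976; Choi and Ponge, 2019). It states that, in the canonical coordinates $(t,y)$ dilated according to the weights, $\eps^{w_i}E_i$ converges in $C^\infty_{\rm loc}$ to a field $\hat E_i$. The $\hat E_i$ are the left-invariant fields, in exponential coordinates, of the graded nilpotent group $G_x$ whose structure constants are the components of $[E_i,E_l](x)$ of weight $w_i+w_l$. The algebra $\mathfrak n_x$ is the ideal spanned by $\hat E_1,\dots,\hat E_d$.

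Say that an operator $Q$ has order at most $j$ if it is a tempered combination of products of $E_0,\dots,E_d$ of total weight at most $j$. Its principal part $\hat Q$ is obtained by keeping the terms of weight $j$, freezing their coefficients at $x$, and replacing $E_i$ by $\hat E_i$. Let $g$ be a monomial in $y$ of weighted degree $w(g)$, and put $f_g=g\circ\chi_x$. The approximation theorem and Leibniz's rule give, for operators $Q_1,\dots,Q_l$ of orders at most $j_1,\dots,j_l$,
\begin{equation}\label{order}
Q_1\cdots Q_lf_g(0,x)=\begin{cases}0&\text{if }\sum j_i<w(g),\\ \hat Q_1\cdots\hat Q_lg(0)&\text{if }\sum j_i=w(g),\\ O(1)&\text{in every case.}\end{cases}
\end{equation}

The \emph{tangent diffusion} $\Gamma_t$ starts at the identity of $G_x$ and has generator $\hat L=\hat E_0+\frac12\sum_{k\text{ active}}\beta_{0k}\hat V_k^2$. We write $\Gamma_1=(1,\hat Y)$.

\medskip\noindent{\it Lifting.} Fix $M\ge2w_d$. Consider the logarithm of the Stratonovich signature of $(t,W_t)_{t\le1}$, truncated at weight $M$, where $t$ has weight 2. Let $\xi=(\xi_I)$ be its coordinates in a Hall basis, omitting the coordinate of $t$, which equals one. Every iterated integral of weight at most $M$ is a polynomial in $\xi$.

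Let $V_I$ be the bracket of $V_0$ and the $\sqrt{\beta_{0k}}V_k$ indexed by $I$, and write $V_I=\sum_ic_{Ii}E_i$. The point $\Gamma_1$ is the image of the signature under a homomorphism onto $G_x$, and a homomorphism is linear in exponential coordinates. Hence
$$\hat Y=A\xi,\qquad(A\xi)_i=\sum_{{\rm weight}(I)=w_i}c_{Ii}(x)\,\xi_I .$$
By $\mathcal A_2$, each $E_i$ is a tempered combination of the $V_I$ of weight at most $w_i$. The coefficients of weight exactly $w_i$ form a right inverse $A^+$ of $A$, with $|A^+|\lesssim1$.

Factor the signature as $\exp(tZ)\mathsf n_t$, where $Z$ is the generator corresponding to time. Then $\mathsf n_t$ solves an autonomous triangular polynomial equation satisfying the parabolic H\"ormander condition. Its Malliavin matrix therefore has inverse moments of all orders (Hairer, 2011). The vector $\xi$ is obtained from $\mathsf n_1$ by a polynomial map with polynomial inverse. By Malliavin's integration by parts formula, $\xi$ has all moments and a smooth density $\varrho$ such that $\partial^b\varrho=\varrho_b\,\varrho$, with $\varrho_b\in L^s(\varrho)$ for all $b$ and all $s<\infty$.

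This gives a finite-dimensional formula that we use repeatedly. Let $F(\xi)=A\xi+R(\xi)$, where all derivatives of $R$ of positive order are $\lesssim1$ and $|DR\,A^+|\le1/2$. Let $Q$ be smooth, with each derivative $\lesssim\mathsf q(1+|\xi|)^C$ for a number $\mathsf q$. Then for every multi-index $b$ there is $\Xi$ such that, for all test functions $g$,
\begin{equation}\label{ibp}
\E[\partial^bg(F)\,Q]=\E[g(F)\,\Xi],\qquad\|\Xi\|_s\lesssim\mathsf q\quad(s<\infty).
\end{equation}
Indeed, the columns $T_i$ of $A^+(DF\,A^+)^{-1}$ are vector fields with $T_i(g\circ F)=(\partial_ig)\circ F$, and we integrate by parts against $\varrho$. In particular, $\hat Y$ has a density that is $\lesssim1$.

\begin{lemma}\label{lem:score}
Let $K=\sum_{i,l\ge1}k_{il}\hat E_i\hat E_l+\sum_{i\ge1}k_i\hat E_i$ have constant coefficients with $k_{il}=k_{li}$. For $g=g(y)$ tempered, put
$$\Lambda_K(g)=\int_0^1\E\big[K(e^{(1-t)\hat L}g)(\Gamma_t)\big]\de t .$$
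There is a centred $S_K$ with $\|S_K(\hat Y)\|_s\lesssim|k|$ for all $s<\infty$ and $\Lambda_K(g)=\E[S_K(\hat Y)g(\hat Y)]$. If $K$ has no term of weight less than $w$, then $\Lambda_K(y_i)=k_i$ when $w_i=w$, and $\Lambda_K(y_iy_l)=2k_{il}$ when $w_i+w_l=w$.
\end{lemma}

\begin{proof}
Write $\Gamma_1=\Gamma_t\Gamma_{t,1}$. We have $\Gamma_te^{s\hat E_i}\Gamma_{t,1}=e^{s{\rm Ad}(\Gamma_t)\hat E_i}\Gamma_1$, and ${\rm Ad}(\Gamma_t)\hat E_i\in\mathfrak n_x$ is polynomial in $\Gamma_t$. Therefore
\begin{equation}\label{Q}
\Lambda_K(g)=\sum_{1\le|b|\le2}\E[Q_b\,\partial^bg(\hat Y)],
\end{equation}
where the $Q_b$ are polynomials in $\hat Y$ and in iterated integrals of weight at most $2w_d$. They are thus polynomials in $\xi$. Apply \eqref{ibp} and condition on $\hat Y$. Taking $g=1$ shows that $S_K$ is centred.

If $g$ is homogeneous of weighted degree $w$, then $e^{s\hat L}g-g$ has degree less than $w$ and is annihilated by $K$. Moreover $Kg$ is constant, so $\Lambda_K(g)=Kg(0)$. In exponential coordinates, $Kg(0)=\sum k_{il}\partial_i\partial_lg(0)+\sum k_i\partial_ig(0)$.
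\end{proof}

Let $\hat K_j$ be the principal part of $K_{h^j}$, of weight $o_j$. Put $S=(S_{\hat K_j})_j$, which depends on $x$, and define
\begin{equation}\label{info}
\I=\int\E\big[S(\hat Y)S(\hat Y)'\big]\,\mu(\de x).
\end{equation}
Let $\mathcal G$ be the set of the monomials $y_i$ and $y_iy_l$. We claim that
\begin{equation}\label{inj}
\text{if }\ \E[u'S(\hat Y)\,g(\hat Y)]=0\ \text{ for all }g\in\mathcal G\text{ and $\mu$-almost all }x,\ \text{ then }u=0 .
\end{equation}
Otherwise, let $w$ be the smallest $o_j$ with $u_j\ne0$, and let $h=\sum_{o_j=w}u_jh^j$. By the choice of the basis, $\ord K_h=w$. By Lemma \ref{lem:score}, the coefficients of weight $w$ of $K_h$ vanish $\mu$-almost everywhere. By $\mathcal A_4$ they then vanish identically; in the analytic case we use that $\mu$ is absolutely continuous, by H\"ormander's theorem. This is a contradiction. In particular, $\I$ is positive definite.

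\subsection{The transition law}

Let $P_\theta$ be the law of $Y$ under $\E_\theta$, let $\|\cdot\|$ denote total variation, and set $S^{(n)}=S\,{\bf 1}\{|S|\le\eps^{-1/5}\}$.

\begin{lemma}\label{lem:exp}
Let $\theta=\theta_0+\varphi_nu_n$ be a local sequence and let $|x|\le n^a$.
\begin{itemize}
\item[(a)] Under $\theta_0$ all moments of $Y$ are $\lesssim1$. They differ from those of $\hat Y$ by $O(\eps)$, and $\|P_0-{\rm law}(\hat Y)\|\lesssim\eps$.
\item[(b)] There is a function $\mathsf s_n$ such that $|\mathsf s_n|\le n^{-1/4}$, $\|\mathsf s_n\|_{L^4(P_0)}\lesssim n^{-1/2}$ and, for large $n$, $\|P_\theta-(1+\mathsf s_n)P_0\|\le n^{-2}$.
\item[(c)] If $x$ is fixed and $u_n\to u$, then $\|\sqrt n\,\mathsf s_n-u'S^{(n)}\|_{L^2(P_0)}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: size of the perturbation.} Put $h=\theta-\theta_0$. We have
\begin{equation}\label{Kh}
\eps^2K_h=n^{-1/2}\sum_ju_{n,j}\,\eps^{o_j}K_{h^j}.
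\end{equation}
Hence, relative to the rescaled frame $\eps^{w_i}E_i$, the coefficients of $\eps^2K_h$ and all their derivatives are $O(n^{-1/2})$. Write $V_k=\sum_ic_{ki}E_i$. The second-order coefficients are
$$\tfrac12\,\eps^{2-w_i-w_l}\sum_k(\beta_k-\beta_{0k})c_{ki}c_{kl}.$$
By the linear independence in $\mathcal A_4$, $|\beta-\beta_0|\le Cn^{-1/2}$.

Suppose that $k$ is inactive, $w_i\ge2$ and $c_{ki}\not\equiv0$. Take $l=i$ and evaluate at a point where $c_{ki}\ne0$. The active fields do not contribute, and the other terms are non-negative. Thus $\eps^{2-2w_i}\beta_k\le Cn^{-1/2}$.

On the time interval $[0,1]$, the space-time process is driven by $\eps^2(\partial_t+V_0(\theta))$ and the fields $\eps\sqrt{\beta_k}V_k$. We have shown that, in the rescaled frame, the inactive noise fields have coefficients $O(n^{-1/4})$ and the active ones differ from their values at $\theta_0$ by $O(n^{-1/2})$. Subtracting the noise terms from \eqref{Kh} shows that the drift also differs from $\eps^2E_0$ by $O(n^{-1/2})$. The same bounds hold for the derivatives of the coefficients.

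\smallskip{\it Step 2: a polynomial model.} Apply the stochastic Taylor formula to $\chi_x(\Delta,X_\Delta)$, keeping the iterated integrals of weight at most $M$. By \eqref{order} and Step 1,
$$Y=F_0(\xi)+G(\xi)+G^\sharp(\xi)+O_{L^s}(\eps^{M+1-w_d})\qquad(s<\infty),$$
where $F_0,G,G^\sharp$ are polynomials defined as follows.
\begin{itemize}
\item $F_0$ collects the unperturbed terms. The coefficients of $F_0-A\xi$ are $O(\eps)$, because the terms free of $\eps$ form the finite Taylor expansion of the tangent diffusion.
\item $G$ collects the terms containing exactly one inactive noise field and no other perturbation. Its coefficients are $O(n^{-1/4})$.
\item $G^\sharp$ collects the remaining terms. Its coefficients are $O(n^{-1/2})$.
\end{itemize}
This proves the statements on moments in (a).

Multiply $F_0-A\xi$, $G$ and $G^\sharp$ by a smooth radial cutoff of $\xi/n^a$, and keep the same notation. This alters them only on an event whose probability is smaller than every power of $1/n$. Put $R=G+G^\sharp$. For small $a$, \eqref{ibp} applies to all convex combinations of $A\xi$, $F_0$ and $F_0+R$.

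\smallskip{\it Step 3: total variation.} We use the following estimate of Kusuoka and Stroock (1985). Given $\ell$, there are $k,M_0,C$ with this property. Suppose that the smooth fields of a Stratonovich equation have $C^k$ norm at most one. Suppose also that, at the starting point, the noise fields and the brackets of length at most $\ell$ have Gram matrix at least $\mathsf g\,\Id$, where $0<\mathsf g\le1$. Then for $t\le1$ the solution has a density that is bounded, together with its gradient, by $C(\mathsf gt)^{-M_0}$.

After a linear change of time this applies to the localized equation, with $1/\mathsf g\lesssim1$. Here we use $\mathcal A_2$ and $|h|\le Cn^{-\kappa/2}$. Consequently, apart from a negligible mass, $P_\theta$ has a density with $W^{1,1}$ norm $\lesssim\Delta^{-M_1}$, where $M_1$ does not depend on $M$. By \eqref{ibp}, the density of $F_0+R$ has $W^{1,1}$ norm $\lesssim1$. Convolve both laws with a centred Gaussian of standard deviation $\sigma=n^{-4}\Delta^{M_1}$. Using the coupling of Step 2, we obtain
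$$\|P_\theta-{\rm law}(F_0+R)\|\lesssim\sigma\Delta^{-M_1}+\sigma^{-1}\eps^{M+1-w_d}+n^{-4}.$$
For $M$ large and then $a$ small, this distance is at most $n^{-3}$. The same holds for $\|P_0-{\rm law}(F_0)\|$. Interpolating linearly between $A\xi$ and $F_0$ and applying \eqref{ibp} gives $\|{\rm law}(F_0)-{\rm law}(\hat Y)\|\lesssim\eps$. This completes (a).

\smallskip{\it Step 4: expansion.} For a smooth bounded $g$ with bounded derivatives, expand $\E g(F_0+\tau R)$ in $\tau$. Applying \eqref{ibp} to the remainder gives
$$\E g(F_0+R)-\E g(F_0)=\sum_{l=1}^{15}\frac1{l!}\E\big[\nabla^lg(F_0)R^{\otimes l}\big]+O(n^{-4})\|g\|_\infty .$$
Changing the sign of the inactive Brownian motions preserves the law of $\xi$ and the value of $F_0$, and changes the sign of $G$. Hence $\E[\nabla g(F_0)G]=0$. Every other term has a coefficient $O(n^{-1/2})$. By \eqref{ibp} and conditioning on $F_0$, the sum equals $\E[g(F_0)\mathsf s(F_0)]$ for a function $\mathsf s$ with $\|\mathsf s(F_0)\|_s\lesssim n^{-1/2}$ for all $s<\infty$. Put $\mathsf s_n=\mathsf s\,{\bf 1}\{|\mathsf s|\le n^{-1/4}\}$. Markov's inequality with a high moment, together with Step 3, proves (b).

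\smallskip{\it Step 5: the limit.} Fix $x$. Normalize the perturbations in Step 1 by $n^{1/4}$ or $n^{1/2}$, as appropriate. Along a subsequence their coefficients at $x$ converge, while their derivatives along the rescaled frame are $O(\eps)$. The limits define a left-invariant equation on $G_x$ with a parameter $\upsilon$. In this equation the inactive noises are of size $\upsilon$ and the other perturbations are of size $\upsilon^2$. By \eqref{Kh}, its generator is $\hat L+\upsilon^2K+O(\upsilon^4)$ with $K=\sum_ju_j\hat K_j$.

By \eqref{order}, its solution at time one is $\hat Y+\upsilon G_1+\upsilon^2G_2+O(\upsilon^3)$, where $G_1=\lim n^{1/4}G$ and $G_2=\lim n^{1/2}G^\sharp$. For $g\in C_c^\infty$ it follows that
$$\sqrt n\,\E[g(F_0)\mathsf s(F_0)]\to\E\big[\nabla g(\hat Y)G_2+\tfrac12\nabla^2g(\hat Y)G_1^{\otimes2}\big]=\Lambda_K(g).$$
The last equality is Duhamel's formula for the coefficient of $\upsilon^2$.

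Let $\mathsf p_n$ and $\hat{\mathsf p}$ be the densities of $F_0$ and $\hat Y$. One more use of \eqref{ibp} shows that $\sqrt n\,\mathsf s\,\mathsf p_n$ is bounded in $W^{1,1}$, and its first absolute moment is bounded as well. The sequence is therefore relatively compact in $L^1$, and it converges in $L^1$ to $(u'S)\hat{\mathsf p}$. Since $\mathsf p_n\to\hat{\mathsf p}$ in $L^1$, the difference $\sqrt n\,\mathsf s_n-u'S^{(n)}$ tends to zero in $P_0$-probability. Both terms are bounded in $L^4(P_0)$, the second because $\eps^{-4/5}\|P_0-{\rm law}(\hat Y)\|\to0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We may assume that $u_n\to u$. Let $\mathsf s_{n,i}$ and $S_i^{(n)}$ be the values of $\mathsf s_n$ and $S^{(n)}$ on the $i$-th transition, set to zero if $|X_i|>n^a$. Define
$$Z_n=n^{-1/2}\sum_{i<n}\big(S_i^{(n)}-\E[S_i^{(n)}\mid X_i]\big).$$
By Lemma \ref{lem:exp}(a), the conditional covariance of a summand converges pointwise to $\E[SS']$, and its conditional fourth moment is $\lesssim1$. By \eqref{lln} and the martingale central limit theorem, $Z_n\stackrel d\to N(0,\I)$.

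By Lemma \ref{lem:exp}(b), when $|X_i|\le n^a$ the likelihood ratio of the $i$-th transition differs from $1+\mathsf s_{n,i}$ by at most $2n^{-2}$ in conditional mean. Also $|\E[\mathsf s_{n,i}\mid X_i]|\le2n^{-2}$. The log-likelihood ratio is therefore $\sum_i\log(1+\mathsf s_{n,i})+o_p(1)$. Lemma \ref{lem:exp}(c), dominated convergence and the orthogonality of martingale differences give $\sum_i\mathsf s_{n,i}=u'Z_n+o_p(1)$. Together with the fourth moment bound they also give $\sum_i\mathsf s_{n,i}^2\stackrel p\to u'\I u$. Since $|\mathsf s_{n,i}|\le n^{-1/4}$, expanding the logarithm finishes the proof.
\end{proof}

\subsection{The unpenalized estimator}

From now on $|x|\le\log n$. We extend $\M_\theta$ to functions of $(t,z)$ by replacing $L_\theta$ with $\partial_t+L_\theta$ and evaluating at $(0,x)$. If all derivatives of $f$ are $\lesssim1$ near $(0,x)$, Dynkin's formula gives
\begin{equation}\label{dynkin}
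\E_\theta f(\Delta,X_\Delta)=\M_\theta f+O(\Delta^{N+1})\qquad\text{uniformly in }\theta\in\Theta .
\end{equation}
In particular, $\Sigma_\theta\ge\frac12\eps^N\Id$ for large $n$. We also use the fact that the derivatives of a polynomial in $\theta$ of bounded degree are controlled by its supremum on $\Theta$.

Write $\theta=\theta_0+B_\eps v$, and set
$$\zeta=\Sigma_0^{-1/2}(\Phi_x(X_\Delta)-m_0),\qquad U_\theta=B_\eps'\dot m_\theta'\Sigma_\theta^{-1}\Sigma_0^{1/2},\qquad U_0=U_{\theta_0}.$$

\begin{lemma}\label{lem:mom}
If $N\ge N_0(r,\bar w,\kappa)$, the following hold.
\begin{itemize}
\item[(a)] $\E_0|\zeta|^s\lesssim1$ for all $s<\infty$, and $|\E_0\zeta|+|\E_0\zeta\zeta'-\Id|\le n^{-4}$ for large $n$.
\item[(b)] On $\{\theta\in\Theta:|v|\le1\}$, the first and second derivatives in $v$ of $\Sigma_0^{-1/2}m_\theta$ and $\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}$ are $\lesssim1$.
\item[(c)] For each $x$ there is a finite-dimensional space $\mathcal E_x$ of polynomials in $y$, containing all those of weighted degree at most $r$, such that $U_0\zeta-(\Pi_xS)(Y)\to0$ in $L^4$ under $\E_0$. Here $\Pi_x$ is the orthogonal projection on $\mathcal E_x$ in $L^2({\rm law}(\hat Y))$.
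\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $N_1$ large in terms of $r,\bar w,\kappa$, and then $N_0$ large in terms of $N_1,\bar w,\kappa$. Let $\mathsf a$ be a unit vector. Take the Taylor polynomial of degree $N_1$ of $\mathsf a'\Phi_x(\psi_x(t,y))$ at the origin, and substitute $t=\eps^2$ and $\eps^{w_i}y_i$ for $y_i$. This gives a polynomial $c_0+\sum_{1\le|b|\le N_1}c_by^b$ such that, for every $\theta\in\Theta$,
\begin{equation}\label{feat}
\mathsf a'\Phi_x(X_\Delta)=c_0+\sum_bc_bY^b+O_{L^s}(\eps^{N_1+1}).
\end{equation}
The vector $c=(c_b)$ is linear in $\mathsf a$ and polynomial in $\eps$. Since $\psi_x(t,\cdot)$ is a local diffeomorphism, it acts invertibly on jets of order $r$. Therefore $\eps^{rw_d}\lesssim|c|$.

The covariance matrix of the monomials $\hat Y^b$, $1\le|b|\le N_1$, has inverse $\lesssim1$. To see this, take a polynomial $\mathsf P$ of degree at most $N_1$ whose non-constant coefficients have norm one. By the Remez inequality, the set $\{|y|\le\mathsf R:|\mathsf P(y)|\le t\}$ has measure at most $C\mathsf R^dt^{1/N_1}$ for $\mathsf R\ge1$. The vector $\hat Y$ has density and moments $\lesssim1$, so $|\mathsf P(\hat Y)|\ge t$ with probability at least $1/2$, for some $t$ with $1/t\lesssim1$. By Lemma \ref{lem:exp}(a), the same bound on the inverse covariance holds for $Y$ under $\theta_0$.

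It follows that $|c|^2\lesssim\mathsf a'\Sigma_0\mathsf a\lesssim|c|^2$. By the choice of $N_1$ and $N_0$, the errors in \eqref{dynkin} and \eqref{feat} and the term $\eps^N\Id$ are all $O(n^{-6})|c|^2$. This proves (a).

For a monomial $g$, put
$$\mathsf m_g=\eps^{-w(g)}\M_\theta f_g=\sum_{l\le N}\frac1{l!}\Big(\eps^2(\partial_t+L_0)+\sum_jv_j\eps^{o_j}K_{h^j}\Big)^l\eps^{-w(g)}f_g\,(0,x).$$
By \eqref{order}, this is a polynomial in $(\eps,v)$ with coefficients $\lesssim1$. By \eqref{dynkin} and \eqref{feat},
\begin{align*}
\mathsf a'm_\theta&=c_0+\sum_bc_b\mathsf m_{y^b}+O(\eps^{N_1+1}),\\
\mathsf a'\Sigma_\theta\mathsf a&=\sum_{b,\tilde b}c_bc_{\tilde b}\big(\mathsf m_{y^{b+\tilde b}}-\mathsf m_{y^b}\mathsf m_{y^{\tilde b}}\big)+O(\eps^{N_1+1}).
\end{align*}
The errors are polynomials in $\theta$ of bounded degree. Their first two derivatives in $v$ are thus $O(\eps^{N_1-1})$, because $|B_\eps|\le C/\eps$. This proves (b).

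Now fix $x$. As $\mathsf a$ varies, the vectors $c$ span a subspace of constant dimension. Its Pl\"ucker coordinates are polynomials in $\eps$, so it has a limit as $\eps\to0$. Let $\mathcal E_x$ be the corresponding space of polynomials, with the constants added. If $w(g)\le r$, consider the Taylor polynomial of degree $r$ at $z=x$ of $\eps^{-w(g)}f_g(\Delta,z)$. Expressed in the rescaled coordinates, it converges locally uniformly to $g$, since $|z-x|=O(\eps)$ there. Hence $g\in\mathcal E_x$.

Finally, at $(\eps,v)=0$ we have $\partial_{v_j}\mathsf m_g=\Lambda_{\hat K_j}(g)=\E[S_j(\hat Y)g(\hat Y)]$, by \eqref{order} and Duhamel's formula. Up to the errors in (a), the $j$-th component of $U_0\zeta$ is the centred linear combination of $\Phi_x$ whose covariance with $\Phi_x$ is $\partial_{v_j}m_\theta$ at $v=0$. We have shown that the subspace, the covariance matrix of the monomials and these derivatives all converge. The limiting covariance matrix is invertible, so (c) follows.
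\end{proof}

For $\theta\in\Theta$, put $e=m_\theta-m_0$ and
$$D_\theta^2(x)=e'(\Sigma_\theta+\Sigma_0+ee')^{-1}e\le1 .$$
The next lemma shows that $D_\theta$ separates $\theta_0$ from every $\theta$ at the correct scale, whatever the bracket structure at $\theta$ may be.

\begin{lemma}\label{lem:sep}
Let $0<c<\kappa$. Suppose that a statistic $\theta\in\Theta$ satisfies $\sum^*D_\theta^2\le n^c$ with $P^n_{\theta_0}$-probability tending to one. Then $|B_\eps^{-1}(\theta-\theta_0)|=O_p(n^{(c-1)/2})$.
\end{lemma}

\begin{proof}
Fix a ball $\mathbb B$ so large that every non-zero $K_h$ has a coefficient of top weight that is non-zero on a subset of $\mathbb B$ of positive $\mu$-measure. This is possible by $\mathcal A_4$ and finite dimensionality. We use only $x\in\mathbb B$, so all constants are uniform. Write
$$\|f\|_n^2=n^{-1}\sum_{i<n}|f(X_i)|^2{\bf 1}_{\mathbb B}(X_i),\qquad h=\theta-\theta_0 .$$
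For a polynomial $G(z)$ of degree at most $r$, put $e(G)=(\M_\theta-\M_0)G$, and let $\Sigma_\theta(G)$ be the quadratic form $\Sigma_\theta$ evaluated at its non-constant coefficients. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
e(G)^2\le D_\theta^2\{\Sigma_\theta(G)+\Sigma_0(G)+e(G)^2\}.
\end{equation}

{\it Step 1: consistency.} Take $G=(z-x)^b$ with $1\le|b|\le2$. Then $e(G)=\Delta K_hG(x)+O(\Delta^2)$, and the factor in braces is $O(\Delta)$. The numbers $K_hG(x)$ determine the coefficients of $K_h$ at $x$. By \eqref{lln}, with probability tending to one,
$$|h|\le C(\|D_\theta\|_n/\eps+\Delta)\le C(n^{(c-\kappa)/2}+\Delta)\to0 .$$

{\it Step 2: a triangular system at a larger scale.} Fix a small $\eta>0$. Let $\gamma$ be the smallest number in $[\eps,1]$ such that $|B_\gamma^{-1}h|\le\eta$. By Step 1, $\gamma$ exists and tends to zero. Put $v=B_\gamma^{-1}h$ and $\tau=\eps^2/\gamma^2$. Either $\gamma=\eps$, or $\gamma>\eps$ and $|v|=\eta$.

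For $g\in\mathcal G$, let $\delta_g=(\M_\theta-\M_0)f_g$. We have
$$\Delta(\partial_t+L_\theta)=\tau\Big(\gamma^2(\partial_t+L_0)+\sum_jv_j\gamma^{o_j}K_{h^j}\Big),$$
so \eqref{order} gives
\begin{equation}\label{tri}
\tau^{-1}\gamma^{-w(g)}\delta_g=\sum_jv_j\,\ell_{gj}(\tau,x)+O(|v|^2+\gamma|v|).
\end{equation}
Here $\ell_{gj}$ is polynomial in $\tau$ and continuous in $x$. It vanishes if $o_j>w(g)$ and equals $\hat K_jg(0)$ if $o_j=w(g)$. As in the proof of \eqref{inj}, this triangular form makes the linear part of \eqref{tri} an injective map from $v$ into $L^2(\mathbb B,\mu)^{\mathcal G}$, for each $\tau\in[0,1]$. By compactness and \eqref{lln}, its $\|\cdot\|_n$ norm is at least $c_1|v|$ for all $v$ and $\tau$, with probability tending to one.

Let $\mathsf b(x)$ be the largest absolute value of the left side of \eqref{tri}. The maximum is over all $g\in\mathcal G$ if $\gamma=\eps$, and over those with $w(g)\ge2$ if $\gamma>\eps$. In the second case, the omitted linear terms involve only the $v_j$ with $o_j=1$, which are $O(\gamma|h|)=o(1)$. Thus, for small $\eta$ and large $n$,
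\begin{equation}\label{b}
\|\mathsf b\|_n\ge c_2|v|,\qquad\mathsf b\le C|v|\le1,\qquad\max_{g\in\mathcal G}\eps^{-w(g)}|\delta_g|\ge\mathsf b .
\end{equation}
The last inequality holds because $\eps^{-w}=(\gamma/\eps)^{w-2}\tau^{-1}\gamma^{-w}$.

\smallskip{\it Step 3: polynomial tests.} Let $G$ be the Taylor polynomial of degree $2w_d+1$ at $z=x$ of $\eps^{-w(g)}f_g(\Delta,z)$. Both $G$ and $G^2$ have degree at most $r$. By Lemma \ref{lem:exp}(a), $\E_0G^4\le C$.

Applied to the Taylor remainder, $\M_\theta$ gives a polynomial in $\theta$ that is $O(\eps^2)$ on $\Theta$. This polynomial therefore has Lipschitz constant $O(\eps^2)$. Since $|h|\le C|v|/\eps$, we obtain from \eqref{dynkin}
\begin{equation}\label{eG}
e(G)=\eps^{-w(g)}\delta_g+O(\eps|v|+n^{-1}).
\end{equation}

Next, $\E_\theta G^4\le C\{1+(\E_\theta G^2)^2\}$ uniformly on $\Theta$. Indeed, replacing the increment by its stochastic Taylor polynomial of a fixed high order changes $G$ by $o(1)$ in $L^4$. The result lies in a fixed finite sum of Wiener chaoses, on which the $L^2$ and $L^4$ norms are equivalent.

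Applying \eqref{cs} to $G^2$ now gives
$$\E_\theta G^2\le C+CD_\theta(1+\E_\theta G^2).$$
If $D_\theta$ is below a fixed small constant, then $\E_\theta G^2\le C$, and \eqref{cs} applied to $G$ gives $|e(G)|\le CD_\theta$. In all cases, therefore, $D_\theta\ge c_3\min\{1,|e(G)|\}$. Combining this with \eqref{b} and \eqref{eG} yields
$$|v|\le C(\|D_\theta\|_n+n^{-1})\le Cn^{(c-1)/2}.$$
This excludes $|v|=\eta$. Hence $\gamma=\eps$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We work first under $\theta_0$. Replace $\Phi_i$ by zero when $|X_{i+1}-X_i|>2$. With probability tending to one this changes nothing, and the conditional moments of the resulting $\zeta_i$ agree with those in Lemma \ref{lem:mom}(a) up to negligible errors.

\smallskip{\it A maximal inequality.} Let $\mathsf a_\theta(x)$ be vectors of norm at most $n$, indexed by a subset of $\Theta$ and Lipschitz in $\theta$ with constant at most a power of $n$. For every $c>0$, with probability tending to one,
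\begin{equation}\label{max}
\Big|{\sum}^*\mathsf a_\theta'\zeta_i\Big|\le n^c\Big\{1+\Big({\sum}^*|\mathsf a_\theta|^2\Big)^{1/2}\Big\}\qquad\text{for all }\theta .
\end{equation}
To prove this, truncate $\zeta_i$ at $n^{c/2}$ and recentre it conditionally, obtaining $\zeta_i^\flat$. By Lemma \ref{lem:mom}(a), this changes all the sums by $o(1)$ with probability tending to one. Hoeffding's lemma gives
$$\E\exp\Big(\pm t{\sum}^*\mathsf a_\theta'\zeta_i^\flat-2t^2n^c{\sum}^*|\mathsf a_\theta|^2\Big)\le1 .$$
Apply Markov's inequality at level $\exp(\log^2n)$. Take a union bound over the dyadic $t\in[n^{-3},1]$ and over a sufficiently fine net of values of $\theta$, whose cardinality is polynomial in $n$. Optimizing in $t$ gives \eqref{max}.

\smallskip{\it The preliminary estimator.} Take $\mathsf a_\theta=\Sigma_0^{1/2}(\Sigma_\theta+\Sigma_0+ee')^{-1}e$. Then $|\mathsf a_\theta|\le D_\theta$, and the Lipschitz condition holds because $\Sigma_\theta\ge\frac12\eps^N\Id$. By \eqref{test} and \eqref{max}, for all $\theta\in\Theta$,
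$$T(\theta_0,\theta)={\sum}^*\mathsf a_\theta'\zeta_i-\frac12{\sum}^*D_\theta^2\le2n^{2c}-\frac14{\sum}^*D_\theta^2 .$$
By antisymmetry and the definition of $\bar\theta_n$,
$$\frac14{\sum}^*D_{\bar\theta_n}^2-2n^{2c}\le T(\bar\theta_n,\theta_0)\le\max_\vartheta T(\theta_0,\vartheta)\le2n^{2c}.$$
Choose $c<\min\{\kappa/3,1/20\}$. By Lemma \ref{lem:sep}, $\bar v=B_\eps^{-1}(\bar\theta_n-\theta_0)$ satisfies $|\bar v|\le n^{-1/2+2c}$ with probability tending to one.

\smallskip{\it The correction.} By Lemma \ref{lem:mom}(b), on the set $|v|\le n^{-1/2+2c}$ we have
$$|U_\theta-U_0|\lesssim|v|,\qquad\big|\Sigma_0^{-1/2}(m_\theta-m_0-\dot m_\theta B_\eps v)\big|\lesssim|v|^2 .$$
Apply \eqref{max} to the rows of $U_\theta-U_0$ on this set. We get
\begin{align*}
B_\eps'{\sum}^*\dot m_{\bar\theta_n}'\Sigma_{\bar\theta_n}^{-1}(\Phi_i-m_{\bar\theta_n})&={\sum}^*U_0\zeta_i-B_\eps'H_nB_\eps\bar v+O_p(n^{5c}),\\
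\varphi_n'H_n\varphi_n&=\frac1n{\sum}^*U_0U_0'+o_p(1).
\end{align*}
Define
$$\I_r=\int\E\big[(\Pi_xS)(\Pi_xS)'(\hat Y)\big]\,\mu(\de x).$$
Then $\I_r\le\I$, and $\I_r$ is positive definite by \eqref{inj}, since $\mathcal G\subset\mathcal E_x$. Lemma \ref{lem:mom} and \eqref{lln} give $\varphi_n'H_n\varphi_n\stackrel p\to\I_r$. Therefore
\begin{equation}\label{lin}
\varphi_n^{-1}(\tilde\theta_n-\theta_0)=\I_r^{-1}\,n^{-1/2}{\sum}^*U_0\zeta_i+o_p(1).
\end{equation}

By Lemmas \ref{lem:exp}(a) and \ref{lem:mom} and the martingale central limit theorem, $n^{-1/2}\sum^*U_0\zeta_i$ and $Z_n$ are jointly asymptotically normal. The first has covariance $\I_r$. Their cross-covariance is $\int\E[(\Pi_xS)S']\,\de\mu=\I_r$. Theorem \ref{th1} and Le Cam's third lemma now give the stated limits along every local sequence.

\smallskip{\it Efficiency.} If $\mathfrak n_x$ is abelian, the brackets containing two or more noise fields vanish in $G_x$. Then $\hat Y=A\xi$ is linear in $W$, hence Gaussian, and it is non-degenerate. In that case ${\rm Ad}(\Gamma_t)$ acts deterministically on $\mathfrak n_x$, and $\mathfrak n_x$ acts on the slice $t=1$ by translations. The $Q_b$ in \eqref{Q} are thus constants, and $S$ is a polynomial of degree at most two. Its weighted degree is at most $2w_d\le r$, so $\Pi_xS=S$.

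If $[\mathfrak n_x,[\mathfrak n_x,\mathfrak n_x]]=0$, then $\hat Y$ lies in the Wiener chaoses of order at most two and has an exponential moment. Polynomials are then dense in $L^2({\rm law}(\hat Y))$. Hence $\Pi_xS\to S$ as $r\to\infty$, and dominated convergence gives $\I_r\to\I$.
\end{proof}

\subsection{The penalized estimator}

\begin{proof}[Proof of Theorem \ref{th3}]
Write $|h|_H^2=h'H_nh$. Let $\theta^*$ be any vector, with support $A_*$, and put $R=|\tilde\theta_n-\theta^*|_H$. Let $\theta^\circ$ be the $H_n$-orthogonal projection of $\tilde\theta_n$ on the vectors supported by $A_*$. We claim that
\begin{equation}\label{kkt}
\lambda_n>3R\ \text{ and }\ \min_{j\in A_*}\frac{|\theta_j^*|}{s_j}\ge2\lambda_n\quad\Longrightarrow\quad\hat\theta_n=\theta^\circ\ \text{ and }\ \sgn\hat\theta_n=\sgn\theta^* .
\end{equation}
Indeed, $|\tilde\theta_{n,j}-\theta^*_j|\le Rs_j$ for all $j$. The penalty weight in \eqref{lasso} therefore vanishes for $j\in A_*$ and exceeds $2R\sqrt{(H_n)_{jj}}$ for $j\notin A_*$. At $\theta^\circ$, the $j$-th derivative of the quadratic term vanishes for $j\in A_*$. For the other $j$ its absolute value is at most
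$$2\sqrt{(H_n)_{jj}}\,|\theta^\circ-\tilde\theta_n|_H\le2R\sqrt{(H_n)_{jj}} .$$
Thus $\theta^\circ$ satisfies the optimality conditions for the strictly convex function $\mathcal F$. Moreover $|\theta^\circ-\theta^*|_H\le R$, so $|\theta_j^\circ-\theta^*_j|\le Rs_j$ and the signs agree. This proves \eqref{kkt}.

Take $\theta^*=\theta_n$ for a local sequence. By Theorem \ref{th2}, $R^2\stackrel d\to\chi^2_{p+q}$. With probability tending to one, $s_j^2$ also lies between two constant multiples of
$$(\varphi_n\varphi_n')_{jj}=n^{-1}\sum_l\eps^{2(o_l-2)}(h^l_j)^2\asymp\rho_{n,j}^2,$$
because $\nu_j=\min\{o_l:h^l_j\ne0\}$. Part (ii) follows from \eqref{kkt}: choose $\lambda$ with $P(\chi^2_{p+q}\ge\lambda^2/9)\le\eta$, and then choose $t$ large.

For (i), take $\theta^*=\theta_0$. Since $\rho_{n,j}\le(n\Delta)^{-1/2}$, the conditions in \eqref{kkt} hold with probability tending to one. It remains to compare $\theta^\circ$ with $\tilde\theta^{\,\rm or}_n$. Put
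$$H^0={\sum}^*\dot m_0'\Sigma_0^{-1}\dot m_0,\qquad\Psi={\sum}^*\dot m_0'\Sigma_0^{-1}(\Phi_i-m_0).$$
By \eqref{lin}, $\tilde\theta_n-\theta_0=(H^0)^{-1}\Psi$ up to $o_p(1)$ in the norm $|\cdot|_H$. The same expansion in the submodel shows that, up to the same error, $\tilde\theta_n^{\,\rm or}-\theta_0$ equals $(H^0_{A_0A_0})^{-1}\Psi_{A_0}$ on $A_0$ and zero elsewhere. This vector is the $H^0$-orthogonal projection of $(H^0)^{-1}\Psi$ on the vectors supported by $A_0$. The ratio of the quadratic forms $H_n$ and $H^0$ tends to one in probability, uniformly over directions. Hence the two projections differ by $o_p(1)$ in $|\cdot|_H$, which proves (i).

For (iii), ${\bf e}_j$ lies in the span of the $h^l$ with $o_l\le\nu_j$. Thus $\varphi_n^{-1}(\rho_{n,j}{\bf e}_j)$ is bounded. Also $\theta_n\in\Theta$ for large $n$, so $\theta_n$ is a local sequence. Theorem \ref{th1} and Le Cam's first lemma give mutual contiguity. If $t_n\to0$, the likelihood ratio tends to one in probability, and so the total variation distance tends to zero.
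\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBS} Baraud, Y., Birg\'e, L., Sart, M. (2017) A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.}, 207.
\bibitem{BA} Ben Arous, G. (1989) Flots et s\'eries de Taylor stochastiques. {\it Probab. Theory Related Fields}, 81.
\bibitem{BS} Bibby, B.M., S\o rensen, M. (1995) Martingale estimation functions for discretely observed diffusion processes. {\it Bernoulli}, 1.
\bibitem{Bi} Birg\'e, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 42.
\bibitem{CP} Choi, W., Ponge, R. (2019) Privileged coordinates and nilpotent approximation of Carnot manifolds, I and II. {\it J. Dyn. Control Syst.}, 25.
\bibitem{DFII} De Gregorio, A., Frisardi, D., Iafrate, F., Iacus, S. (2024) Adaptive Elastic-Net estimation for sparse diffusion processes. arXiv:2412.16659.
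\bibitem{DI} De Gregorio, A., Iacus, S.M. (2010) Adaptive LASSO-type estimation for ergodic diffusion processes. arXiv:1002.1312.
\bibitem{DS} Ditlevsen, S., Samson, A. (2019) Hypoelliptic diffusions: filtering and inference from complete and partial observations. {\it J. R. Stat. Soc. B}, 81.
\bibitem{FO} Fukasawa, M., Ogihara, T. (2022) Malliavin calculus techniques for local asymptotic mixed normality and their application to hypoelliptic diffusions. {\it Bernoulli}, 28.
\bibitem{GY} Gloter, A., Yoshida, N. (2020) Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.
\bibitem{Gob} Gobet, E. (2002) LAN property for ergodic diffusions with discrete observations. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 38.
\bibitem{Goo} Goodman, R.W. (1976) {\it Nilpotent Lie Groups: Structure and Applications to Analysis}. Lecture Notes in Math. 562, Springer.
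\bibitem{Ha} Hairer, M. (2011) On Malliavin's proof of H\"ormander's theorem. {\it Bull. Sci. Math.}, 135.
\bibitem{IB} Iguchi, Y., Beskos, A. (2025) Parameter inference for hypo-elliptic diffusions under a weak design condition. {\it Electron. J. Stat.}, 19.
\bibitem{IBG} Iguchi, Y., Beskos, A., Graham, M.M. (2024) Parameter inference for degenerate diffusion processes. {\it Stochastic Process. Appl.}, 174.
\bibitem{JP} Jacod, J., Podolskij, M. (2013) A test for the rank of the volatility process: the random perturbation approach. {\it Ann. Statist.}, 41.
\bibitem{Ke} Kessler, M. (1997) Estimation of an ergodic diffusion from discrete observations. {\it Scand. J. Statist.}, 24.
\bibitem{KS} Kusuoka, S., Stroock, D. (1985) Applications of the Malliavin calculus, Part II. {\it J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 32.
\bibitem{MPP} Marushkevych, D., Pina, F., Podolskij, M. (2025) Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.
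\bibitem{Me} M\'etivier, G. (1976) Fonction spectrale et valeurs propres d'une classe d'op\'erateurs non elliptiques. {\it Comm. Partial Differential Equations}, 1.
\bibitem{RS} Rothschild, L.P., Stein, E.M. (1976) Hypoelliptic differential operators and nilpotent groups. {\it Acta Math.}, 137.
\bibitem{SY} Suzuki, T., Yoshida, N. (2018) Penalized least squares approximation methods and their applications to stochastic processes. arXiv:1811.09016.
\bibitem{Ti} Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. {\it J. R. Stat. Soc. B}, 58.
\bibitem{WL} Wang, H., Leng, C. (2007) Unified LASSO estimation by least squares approximation. {\it J. Amer. Statist. Assoc.}, 102.
\bibitem{YY} Yoshida, J., Yoshida, N. (2023) Penalized estimation for non-identifiable models. arXiv:2301.09131.
\bibitem{Zh} Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.}, 38.
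\bibitem{Zo} Zou, H. (2006) The adaptive lasso and its oracle properties. {\it J. Amer. Statist. Assoc.}, 101.
\bibitem{ZL} Zou, H., Li, R. (2008) One-step s
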